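# Supersmooth deconvolution on the Euclidean motion group: exact exponents and a transition at analyticity

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The workspace density of a planar arm with two segments is a convolution on $\mathbb{SE}(2)$. When the known segment is a diffusion, Kim, Liu, Luo and Wang gave logarithmic bounds for recovering the other segment over Sobolev classes. We determine how far the rate improves when the Sobolev weights are replaced by exponential weights of order $r\ne1$. The diffusion may be degenerate and may have any drift. Its covariance is assumed diagonal, with a positive rotational coefficient. We prove minimax upper and lower bounds whose exponents agree. For $r<1$ the exponent is set by the largest diffusion coefficient. For $r>1$ it is set by a constant $\kappa$, defined through an action integral, which can be smaller by an arbitrarily large factor. In particular, mixtures of Gaussians of parameter $s$, observed through a segment of length $t$, have minimax risk $n^{-s/(s+t\kappa)+o(1)}$. The main tool is a quantitative Sturm theorem for a Mathieu-type operator with complex potential.

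KEYWORDS: Action integral; Degenerate diffusion; Inverse problem; Manipulator arm; Minimax lower bound; Sturm oscillation.

## 1. Introduction

Suppose that the lower segment of a planar manipulator has been built and the upper segment remains to be chosen. If the frames they reach have distributions $k$ and $f$, then the frames reached by the whole arm have distribution $k*f$. Finding $f$ is therefore a deconvolution problem on the motion group $\mathbb{SE}(2)$ [1]. For a segment with many modules, $k$ is modelled by a degenerate diffusion with flexibility $\beta$, extensibility $\epsilon$ and length $t$ [2].

Kim, Liu, Luo and Wang [3] estimate $f$ from $n$ observations of $k*f$. Over a Sobolev ball their bound is a negative power of $\ln n$, and the diffusion enters it through $\max\{\beta,\epsilon\}$. They give no lower bound. Related estimators on motion groups are studied in refs. [4, 5], and minimax rates on the sphere and the hyperbolic plane in refs. [6, 7].

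On the real line, logarithmic rates are overcome by assuming that the Fourier transform of $f$ decays like $e^{-s|\xi|^r}$ [8–10]. For $r=2$, and errors with characteristic function $e^{-t\sigma\xi^2}$, the rate is $n^{-s/(s+t\sigma)}$ up to logarithms [10]. This calculation, made in the worst direction, suggests the rate $n^{-s/(s+t\max\{\beta,\epsilon\})}$ for the arm.

We show that this prediction is wrong whenever $\epsilon>\beta$. The correct exponent has a constant $\kappa\le\sqrt{\beta\epsilon}$ in place of $\epsilon$, and we prove that no estimator does better. The same constant governs every order $r>1$. For $r<1$ the prediction $\max\{\beta,\epsilon\}$ is right, so the change takes place at analytic smoothness.

The reason is that the Fourier transform of $k$ is an operator which does not commute with the smoothness weight. To be damped at the largest rate, a function on the circle must avoid the wells of a potential very accurately. A function whose Fourier coefficients decay faster than exponentially has too few oscillations to do so. Its damping is limited by a count of eigenvalues, not by the maximum of a symbol.

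Running a heat flow until one frequency dominates, and then counting zeros, is an idea of Sturm and Pólya [11]. The closest quantitative result known to us is due to Steinerberger [12]. It concerns a fixed real Sturm–Liouville problem and loses a factor $\exp(CT^2\ln^2T)$ at frequency $T$. We need a loss of $\exp(o(T^2))$, uniformly for potentials of size $T^2$, and the drift makes these potentials complex. To our knowledge this estimate and the rates for $r>1$ are new.

Section 2 fixes notation. Section 3 states the estimates for the diffusion, and Section 4 defines the estimator. Section 5 evaluates $\kappa$ for the manipulator model. The minimax theorems are in Section 6, and the proofs are in the Appendices.

## 2. Notation

Write $g=(\mathbf a,\phi)\in\mathbb{SE}(2)$ for rotation by $\phi$ followed by translation by $\mathbf a$, and put $dg=d\mathbf a\,d\phi/(2\pi)^2$. The left invariant vector fields $\tilde{\mathfrak X}_1,\tilde{\mathfrak X}_2,\tilde{\mathfrak X}_3$ generate the rotation and the two translations. The letters $C,c$ denote positive constants which depend only on fixed parameters and may change from line to line.

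### 2.1. Irreducible unitary representations

The space $L^2(\mathbb S^1,d\psi/2\pi)$ has the orthonormal basis $e_m=e^{im\psi}$. We write $u_m$ for the coefficients of $u$, and $P_d$ for the projection onto $\operatorname{span}\{e_m:|m|\le d\}$. For $p\ge0$, let
$$U(g,p)u(\psi)=e^{-ip(a_1\cos\psi+a_2\sin\psi)}u(\psi-\phi).$$

### 2.2. Fourier analysis on $\mathbb{SE}(2)$

Put $\hat f(p)=\int f(g)U(g,p)\,dg$, and similarly for measures. For real $f$ this is the adjoint of the transform in ref. [3]. Then
$$\widehat{k*f}=\hat k\hat f,\qquad \|f\|^2=\int_0^\infty\|\hat f(p)\|_{\rm HS}^2\,p\,dp,$$
where HS denotes the Hilbert–Schmidt norm.

If $f$ depends on $\mathbf a$ alone, only the column $\hat f(p)e_0$ is non-zero. That column is the unitary Fourier transform of $f$ on $\mathbb R^2$, written in polar coordinates $(p,\psi)$.

## 3. Diffusions and Distributions on $\mathbb{SE}(2)$

Throughout, $k$ is the law at time $t>0$ of the diffusion started at the identity with generator
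$$\sum_{j=1}^3\sigma_{jj}\tilde{\mathfrak X}_j^2+\sum_{j=1}^3\mu_j\tilde{\mathfrak X}_j,\qquad \beta:=\sigma_{11}>0,\quad\sigma_{22},\sigma_{33}\ge0,\quad\mu\in\mathbb R^3. \tag{3.1}$$
Differentiating $U$ gives, as in refs. [2, 3, 13], $\hat k(p)=K_p:=e^{-tA_p}$, where
$$A_p=H_p+\mu_1\partial_\psi+ip\,b,\qquad H_p=-\beta\partial_\psi^2+p^2V,$$
$$V=\sigma_{22}\cos^2\psi+\sigma_{33}\sin^2\psi,\qquad b=\mu_2\cos\psi+\mu_3\sin\psi .$$

### 3.1. The Gaussian distribution

The Gaussian $g_s$ corresponds to $\sigma_{jj}=1$, $\mu=0$ and time $s$. Its transform is $\hat g_s(p)=\operatorname{diag}(e^{-s(m^2+p^2)})$. For $r,s>0$ we use the weights
$$W_p=\operatorname{diag}\big(e^{s(m^2+p^2)^{r/2}}\big).$$

### 3.2. Degenerate distributions

Define the action integral and its inverse function by
$$J(E,p)=\frac1{2\pi}\int_0^{2\pi}\sqrt{\frac{(E-p^2V(\psi))_+}{\beta}}\,d\psi,\qquad \Lambda(d,p)=\max\{E:J(E,p)\le d\}.$$
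The function $\Lambda$ is continuous and homogeneous of degree two. Put
$$\kappa=\max_{d^2+p^2=1}\Lambda(d,p)=\sup_{E>0}\frac{E}{1+J(E,1)^2},\qquad \sigma^*=\max_j\sigma_{jj}. \tag{3.2}$$

We have
$$\beta d^2+p^2\min V\le\Lambda(d,p)\le\beta d^2+p^2\max V,$$
and the second inequality is strict if $p>0$ and $V$ is not constant. Hence $\beta\le\kappa\le\sigma^*$. Moreover, $\kappa<\sigma^*$ exactly when one of $\sigma_{22},\sigma_{33}$ strictly exceeds both other coefficients.

**Theorem 3.1.** *Assume (3.1). As $T\to\infty$, uniformly over integers $0\le d\le T$ and $0\le p\le T$,*
$$\min\{\|K_pu\|:\ u=P_du,\ \|u\|=1\}=\exp\{-t\Lambda(d,p)+o(T^2)\}.$$
*For fixed $\rho>1$, the lower bound also holds for all unit vectors with $\|(I-P_d)u\|\le e^{-T^\rho}$.*

This takes the place of Theorem 3.1 of ref. [3]. That result is stated for the operator norm, which equals one at $p=0$, and we do not use it.

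Now set
$$\kappa_r=\sigma^*\quad(0<r<1),\qquad\kappa_r=\kappa\quad(r>1).$$

**Theorem 3.2.** *Assume (3.1), and let $r\neq1$ and $0<\kappa'<\kappa_r<\kappa''$. For all large $T$ the following hold.*

(i) *If $p\ge0$, $\|u\|=1$ and $\|W_pu\|\le e^{sT^r}$, then $\|K_pu\|\ge e^{-t\kappa''T^2}$.*

(ii) *There is $p_0\in[2,T]$ such that, for each $p\in[p_0-1,p_0]$, some unit vector $u$ satisfies $\|W_{p_0}u\|\le e^{sT^r}$ and $\|K_pu\|\le e^{-t\kappa'T^2}$.*

## 4. Deconvolution

We observe independent copies $Y_1,\dots,Y_n$ of $Y=ZX$. Here $Z$ and $X$ are independent, $Z$ has law $k$, and $X$ has an unknown density $f$. The density $h=k*f$ of $Y$ satisfies $\hat h(p)=K_p\hat f(p)$.

### 4.1. Statistical estimation

Let $L=\ln n$, $M=\lceil L^{1+1/r}\rceil$ and $M'=M^3$, and let $\hat h^n(p)=n^{-1}\sum_jU(Y_j,p)$. For $p\le M$, define $\hat f^n(p)$ as the minimizer, over operators $B=P_MB$, of
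$$n\|K_pB-P_{M'}\hat h^n(p)\|_{\rm HS}^2+\|W_pB\|_{\rm HS}^2. \tag{4.1}$$
Put $\hat f^n(p)=0$ for $p>M$, and obtain $f^n$ by Fourier inversion.

This is a Tikhonov estimator. For each $p$ it requires the inversion of one positive definite matrix of order $2M+1$.

## 5. The Manipulator Model

The arm of refs. [2, 3] has $\sigma_{11}=\beta$, $\sigma_{22}=0$ and $\sigma_{33}=\epsilon$, so that $V=\epsilon\sin^2\psi$ and $J$ is an elliptic integral. Since $\kappa$ does not depend on $\mu$, the asymmetry parameter of the arm plays no part.

**Proposition 5.1.** *If $\epsilon\le\beta$, then $\kappa=\beta$. If $\epsilon>\beta$, then $\beta\le\kappa\le\sqrt{\beta\epsilon}$. Moreover, $\kappa/\sqrt{\beta\epsilon}\to1$ as $\epsilon/\beta\to\infty$.*

For example, take $r=2$, $s=t=\beta=1$ and $\epsilon=100$. The commutative calculation predicts the exponent $1/101$. By Theorem 6.1 below, the true exponent is at least $1/11$.

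## 6. Theoretical Properties

For $r,s,Q>0$, let $\Theta_{r,s}(Q)$ be the set of probability densities with
$$\int_0^\infty\sum_{\ell,m}e^{2s(\ell^2+m^2+p^2)^{r/2}}|\hat f_{\ell m}(p)|^2\,p\,dp\le Q^2 .$$
This is the class (6.1) of ref. [3] with an exponential weight. Define
$$R_n=\inf_{\tilde f}\sup_{f\in\Theta_{r,s}(Q)}\mathbb E\|\tilde f-f\|^2,$$
where the infimum is over all estimators.

**Theorem 6.1.** *Assume (3.1), and let $r\ne1$. As $n\to\infty$,*
$$R_n=\begin{cases}
\exp\Big\{-(2s+o(1))\Big(\dfrac{\ln n}{2t\sigma^*}\Big)^{r/2}\Big\},&0<r<1,\\[3mm]
\exp\Big\{-(2s+o(1))\Big(\dfrac{\ln n}{2t\kappa}\Big)^{r/2}\Big\},&1<r<2,\\[3mm]
n^{-s/(s+t\kappa)+o(1)},&r=2,\\[1mm]
\dfrac1n\exp\Big\{(2t\kappa+o(1))\Big(\dfrac{\ln n}{2s}\Big)^{2/r}\Big\},&r>2.
\end{cases}$$
*The estimator (4.1) attains these rates.*

The same exponent holds for a class defined without Fourier weights.

**Corollary 6.2.** *Assume (3.1). Over the Gaussian mixtures $f=g_s*\nu$, where $\nu$ is an arbitrary probability measure on $\mathbb{SE}(2)$, the minimax risk is $n^{-s/(s+t\kappa)+o(1)}$.*

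At $r=1$, our proofs give the upper bound with $\sigma^*$ and the lower bound with $\kappa$. When these constants differ, we do not determine the exact one. Non-diagonal covariances are also not covered.

## Appendix A: Oscillation and decay

In this appendix $0\le p\le T$, $A=A_p$, $H=H_p$ and $u(z)=e^{-zA}u$. The semigroup is contractive for $z\ge0$. It is holomorphic for $\operatorname{Re}z>0$, and hence injective.

For a continuous real function $w$ on the circle, let $S(w)$ be its number of cyclic sign changes. For complex $u$, put
$$\bar S(u)=\frac1\pi\int_0^\pi S(\operatorname{Re}e^{i\theta}u)\,d\theta .$$
A trigonometric polynomial of degree $d$ has $\bar S\le2d$.

**Lemma A.1.** *For continuous $u$ and $x\ge0$, $\bar S(u(x))\le\bar S(u)+Cpx$.*

*Proof.* For non-zero complex numbers $\zeta,\zeta'$, the proportion of $\theta$ for which $\operatorname{Re}e^{i\theta}\zeta$ and $\operatorname{Re}e^{i\theta}\zeta'$ have opposite signs is $\angle(\zeta,\zeta')/\pi$. By monotone convergence we obtain the Crofton formula
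$$\bar S(u)=\frac1\pi\sup\sum_j\angle\big(u(\psi_j),u(\psi_{j+1})\big),$$
where the supremum is over finite cyclically ordered subsets of $\{u\ne0\}$. Thus $\bar S$ is lower semicontinuous under uniform convergence. By the triangle inequality, multiplication by $e^{-x(p^2V+ipb)}$ increases $\bar S$ by at most $\pi^{-1}px\int|b'|$.

The heat semigroup on the circle does not increase $S$ [11, 14], and neither do rotations. Both are real operators, so $e^{x(\beta\partial^2-\mu_1\partial)}$ does not increase $\bar S$. Now apply the Trotter product formula in $C(\mathbb S^1)$. □

Next we use the Dirichlet quotient of Agmon and Nirenberg [15],
$$N(x)=\frac{\langle Hu(x),u(x)\rangle}{\|u(x)\|^2}=-\frac d{dx}\ln\|u(x)\|.$$
The operator $A-H$ is skew-symmetric. With $u$ evaluated at $x$, we have
$$N'\|u\|^2=-2\|(H-N)u\|^2-2\operatorname{Re}\langle(H-N)u,(A-H)u\rangle\le\tfrac12\|(A-H)u\|^2 .$$
Therefore
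$$N'\le C(N+T^2). \tag{A1}$$

For $x>0$,
$$\operatorname{Re}\langle(x+iy)Au,u\rangle\ge x\beta\|\partial_\psi u\|^2-C|y|\big(\|\partial_\psi u\|\|u\|+T\|u\|^2\big).$$
Minimizing over $\|\partial_\psi u\|$ gives
$$\|e^{-(x+iy)A}\|\le\exp\{C(y^2/x+T|y|)\}. \tag{A2}$$
In particular $\|u(x+iy+1/T)\|\le e^{C_1T(1+y^2)}\|u(x)\|$. The three-lines theorem, applied to $e^{C_1Tz^2}u(z+1/T)$ on $0\le\operatorname{Re}z\le t$, now gives
$$\|u(x+1/T)\|\le e^{CT}\|u\|^{1-x/t}\|u(t)\|^{x/t},\qquad0\le x\le t. \tag{A3}$$

Fix $0<\gamma<1/2$ and put $\tau=T^{-1+2\gamma}$. Then $\tau\to0$ and $\tau T\to\infty$.

**Lemma A.2.** *Let $\|u\|=1$ and $0\le E\le CT^2$.*

(a) *If $\|u(\tau)\|\ge e^{-\tau E}$, then $\|u(t)\|\ge e^{-tE-o(T^2)}$.*

(b) *If $u$ is smooth and $N(0)\le E$, the same conclusion holds.*

(c) *If $N(t)\ge E$, then $\|u(t)\|\le e^{-tE+o(T^2)}$.*

*Proof.* For (a), take $x=\tau-1/T$ in (A3) and use $T/\tau=o(T^2)$.

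For (b), (A1) gives $N\le E+o(T^2)$ on $[0,\tau]$, so (a) applies.

For (c), (A1) gives $N\ge E-o(T^2)$ on $[t-\tau,t]$. Together with (A3), this yields
$$\|u(t)\|\le e^{-\tau(E-o(T^2))}\|u(t-\tau)\|\le e^{-\tau(E-o(T^2))+CT}\|u(t)\|^{1-(\tau+1/T)/t}.$$
Rearranging proves the claim. □

The next result is the main step.

**Proposition A.3.** *Uniformly over $d,p\le T$ and unit vectors $u=P_du$,*
$$\|u(\tau)\|\ge\exp\{-\tau(\Lambda(d,p)+o(T^2))\}.$$

*Proof.* Suppose not. Then there are $\delta>0$ and a sequence $T\to\infty$ along which $d/T\to d_*$, $p/T\to p_*$ and
$$\frac1\tau\int_0^\tau N\ge(\Lambda_*+3\delta)T^2,\qquad\Lambda_*=\Lambda(d_*,p_*).$$
We will show that $u(x)$ then has more sign changes than Lemma A.1 allows.

*Step 1: a window of nearly constant decay.* Since $N(0)\le CT^2$, (A1) shows that $N$, $N'$ and the total variation of $N$ on $[0,\tau]$ are bounded above by $CT^2$. If $N(x)<(\Lambda_*+\delta)T^2$ for some $x\le c\tau$, then the average of $N$ is at most $(Cc+\Lambda_*+\delta+o(1))T^2$. Hence, for a small fixed $c$, we have $N\ge(\Lambda_*+\delta)T^2$ on $[0,c\tau]$.

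Put $\eta=T^{-1+\gamma}$ and $\Omega=\eta T^2=T^{1+\gamma}$. The interval $[0,c\tau]$ contains of order $T^\gamma$ disjoint intervals of length $30\eta$. On one of them, with centre $x_0$, the oscillation of $N$ is at most $CT^{2-\gamma}$. Let $E=N(x_0)$. Passing to a subsequence, we may assume $E/T^2\to E_*>\Lambda_*$. Define
$$v(z)=e^{E\eta z}\,u(x_0+\eta z)/\|u(x_0)\| .$$

Then $\|v(0)\|=1$, and $\|v(z)\|\le e^{CT}$ for $z\in[-15,15]$. By (A2), used with real part $1/T$, the same bound holds for complex $|z|\le14$. Since $\partial_zv=\eta(E-A)v$, Cauchy's estimate and ellipticity give
$$\|v(z)\|_{C^1(\mathbb S^1)}\le e^{CT},\qquad|z|\le13. \tag{A4}$$

*Step 2: propagation around the circle.* Let $F=(v,T^{-1}\partial_\psi v)'$ and $F_j=(\Omega^{-1}\partial_z)^jF$. The equation for $v$ becomes
$$\frac1T\partial_\psi F_j=\begin{pmatrix}0&1\\[1mm]\dfrac{p^2V+ipb-E}{\beta T^2}&\dfrac{\mu_1}{\beta T}\end{pmatrix}F_j+\begin{pmatrix}0&0\\1/\beta&0\end{pmatrix}F_{j+1}. \tag{A5}$$
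Both matrices have norm at most some constant $C_0$. For fixed $z$ and $\psi$, the functions $m_j(y)=e^{-C_0y}|F_j(z,\psi+y/T)|$ therefore satisfy $m_j(y)\le m_j(0)+C_0\int_0^ym_{j+1}$. Iterating, we obtain for $|z|\le1$ and $0\le y\le2\pi T$
$$|F_j(z,\psi+y/T)|\le e^{C_0y}\sum_{l\ge0}\frac{(C_0y)^l}{l!}|F_{j+l}(z,\psi)|. \tag{A6}$$
The remainder in the iteration tends to zero, because $|F_l|\le l!\,\Omega^{-l}e^{CT}$ by (A4), while $C_0y/\Omega<1/2$.

Take $j=0$ and $z=0$ in (A6), and apply Cauchy's estimate to the right side. Since $\max_\psi|F(0,\psi)|\ge1$, we get
$$\max_{|z|\le1}|F(z,\psi)|\ge e^{-CT}\quad\text{for every }\psi. \tag{A7}$$

*Step 3: local behaviour.* Fix $R>0$, and fix $\psi$ with $E_*>p_*^2V(\psi)$. Put $\omega=\sqrt{(E_*-p_*^2V(\psi))/\beta}$. Choose an orthonormal basis of $\mathbb C^2$ in which the two coordinates of $F(\cdot,\psi)$ have equal modulus at a point attaining the maximum in (A7). Let $q$ be either coordinate.

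We use Landau's lemma (ref. [16], Section 3.9, Lemma $\alpha$). If $q$ is holomorphic and $|q|\le e^D|q(z_0)|$ on $|z-z_0|\le12$, with $D>1$, then
$$\Big|\frac{q'(z)}{q(z)}-\sum_i\frac1{z-z_i}\Big|\le CD\qquad\text{on }|z-z_0|\le3,$$
where the $z_i$ are the zeros in $|z-z_0|\le6$. By Jensen's formula there are at most $CD$ of them. By (A4) and (A7), we may take $|z_0|\le1$ and $D=CT$.

Call $x\in[0,1]$ *good* if, for both coordinates,
$$\min_i|x-z_i|\ge T^{-1-\gamma/2},\qquad\sum_i|x-z_i|^{-1}\le T^{1+\gamma/2}.$$
The first condition excludes a set of measure $O(T^{-\gamma/2})$. On the remaining set the sum has integral $O(T\ln T)$. So the good points have measure $1-o(1)$.

Let $x$ be good and $|\zeta|\le2C_0R$. Then $|q'/q|\le CT^{1+\gamma/2}=o(\Omega)$ at $x+\zeta/\Omega$, and so
$$|F(x+\zeta/\Omega,\psi)-F(x,\psi)|=o(1)|F(x,\psi)|.$$
Cauchy's estimate gives $|F_l(x,\psi)|\le o(1)\,l!\,(2C_0R)^{-l}|F(x,\psi)|$, uniformly in $l\ge1$. By (A6) with $j=1$, it follows that $|F_1(x,\psi+y/T)|=o(1)|F(x,\psi)|$ for $0\le y\le R$. Equation (A5) now shows that
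$$\frac{v(x)(\psi+y/T)}{|F(x,\psi)|}=c_1\cos\omega y+c_2\frac{\sin\omega y}{\omega}+o(1),\qquad|c_1|^2+|c_2|^2=1,$$
uniformly in $y\in[0,R]$ and in good $x$.

Multiply by $e^{i\theta}$ and take real parts. For $\theta$ outside a set of measure $o(1)$, the amplitude of the resulting sinusoid exceeds the error. For such $\theta$, the function $\operatorname{Re}e^{i\theta}v(x)$ changes sign at least $\omega R/\pi-2$ times on the arc $[\psi,\psi+R/T]$.

*Step 4: counting.* For a real function $w$, the number of sign changes on $[\psi,\psi+R/T]$ has integral over $\psi$ at most $(R/T)S(w)$. Average over $x$ and $\theta$, and apply Fatou's lemma in $\psi$. This gives
$$\liminf\frac1T\int_0^1\bar S(v(x))\,dx\ge2J(E_*,p_*)-\frac{4\pi}R .$$
On the other hand, Lemma A.1 gives $\bar S(v(x))\le2d+CT\tau=2d+o(T)$. Letting $R\to\infty$, we obtain $J(E_*,p_*)\le d_*$. This contradicts $E_*>\Lambda_*$. □

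## Appendix B: Proofs to Sections 3 and 5

**Proof of Theorem 3.1.** Choose $\gamma$ with $1+2\gamma<\min\{\rho,2\}$, so that $\tau T^2=o(T^\rho)$. Suppose $\|u\|=1$ and $\|(I-P_d)u\|\le e^{-T^\rho}$. By Proposition A.3 and contractivity,
$$\|u(\tau)\|\ge\tfrac12e^{-\tau(\Lambda(d,p)+o(T^2))}-e^{-T^\rho}\ge e^{-\tau(\Lambda(d,p)+o(T^2))}.$$
Lemma A.2(a) gives the lower bound.

For the upper bound we use Weyl's law, which follows from Dirichlet–Neumann bracketing (ref. [17], Section XIII.15). The number of eigenvalues of $H_p$ below $E$ is $2J(E,p)+o(T)$, uniformly for $p\le T$ and $E\le CT^2$. Thus the $(2d+1)$th eigenvalue is at least $\Lambda(d,p)-o(T^2)$.

The range of $P_d$ has dimension $2d+1$. So it contains a unit vector $u$ for which $K_pu$ is orthogonal to the first $2d$ eigenfunctions of $H_p$. For this vector $N(t)\ge\Lambda(d,p)-o(T^2)$, and Lemma A.2(c) applies. □

When $r<1$, more strongly damped vectors are available.

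**Lemma B.1.** *Let $r<1$, $\max V>0$ and $\delta>0$. As $p\to\infty$, there are unit vectors $u$ with*
$$\|K_pu\|\le e^{-t(\max V-\delta-o(1))p^2},\qquad\sum_me^{2s|m|^r}|u_m|^2\le e^{o(p^r)}.$$

*Proof.* Put $\varrho=(\ln p)^{-2}$, $z_0=p^2\max V$, $E=z_0-\delta p^2$ and $D=-i\partial_\psi$. For $|\theta|\le\varrho$, conjugating $A_p$ by $e^{\theta D}$ replaces $\psi$ by $\psi-i\theta$ in $V$ and $b$. This changes the potential by $O(\varrho p^2)$. Hence the conjugated operators and their finite sections have numerical range in
$$\mathcal N=\Big\{z:\ \operatorname{Re}z\ge-C\varrho p^2,\ \ |\operatorname{Im}z|\le C\big(\varrho p^2+\sqrt{(\operatorname{Re}z)_+}\big)\Big\}.$$
Take $w=C_1\varrho p^2$, with $C_1$ so large that $|\operatorname{Im}z|\le w$ on $\mathcal N\cap\{\operatorname{Re}z\le z_0\}$. Define
$$\varphi(z)=\exp\big(-e^{(E-z)/w}\big).$$

We have $|\varphi|\le e$ on $\operatorname{Re}z\ge E$. On the rest of $\mathcal N$, we have $|\varphi(z)|\le\exp(-\frac12e^{(E-\operatorname{Re}z)/w})$. Consequently, on $\mathcal N$,
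$$|\varphi|\le e,\qquad|e^{-tz}\varphi(z)|\le Ce^{-t(E-3w\ln p)},\qquad\Big|\frac{\varphi(z)-\varphi(z_0)}{z-z_0}\Big|\le\frac C{\delta p^2}.$$
The last bound uses the maximum principle on $|z-z_0|\le\delta p^2$. Note also that $w\ln p=o(p^2)$ and $\varphi(z_0)\to1$.

By the Crouzeix–Palencia theorem [18], the norm of an entire function of a matrix is at most $1+\sqrt2$ times its supremum on the numerical range. We apply this to the finite sections and pass to the limit. The passage is valid because their semigroups converge strongly, by the Dyson series, and $\varphi(A_p)$ is a power series in $e^{-A_p/w}$.

Let $u^0$ be the normalized Dirichlet kernel of degree $\lfloor\sqrt p\rfloor$, centred at a maximum of $V$. Since $|u^0|^2$ is a Fejér kernel, $\|(A_p-z_0)u^0\|=o(p^2)$. For $u=\varphi(A_p)u^0$, the three bounds above give
$$\|e^{\pm\varrho D}u\|\le Ce^{\varrho\sqrt p},\qquad\|K_pu\|\le e^{-tE+o(p^2)},\qquad\|u-u^0\|=o(1).$$
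For $|m|>2\sqrt p$ we thus have $|u_m|^2\le Ce^{-\varrho|m|}$, while $2s|m|^r\le\varrho|m|/2$ because $r<1$. These terms contribute $o(1)$ to the weighted sum. The other terms contribute at most $Ce^{2s(2\sqrt p)^r}$. Normalizing $u$ completes the proof. □

**Proof of Theorem 3.2.** (i) The hypothesis forces $p\le T$. Let $T'=(1+\delta)T$, with $\delta>0$ small and fixed.

If $r>1$, put $d=\lfloor(T'^2-p^2)^{1/2}\rfloor$ and take $1<\rho<r$. Then
$$\|(I-P_d)u\|\le e^{-s(T'^r-T^r)}\le e^{-T'^\rho},\qquad\Lambda(d,p)\le\kappa T'^2,$$
and Theorem 3.1 applies with $T'$ in place of $T$.

For every $r$, the modes with $m^2+p^2>T'^2$ contribute $o(1)$ to $\sum(m^2+p^2)|u_m|^2$. Hence $N(0)\le\sigma^*T'^2+o(1)$, and Lemma A.2(b) gives the bound with $\sigma^*$.

(ii) Suppose first that $\kappa'<\kappa$, with $r$ arbitrary. Choose $d_1,p_1>0$ with $d_1^2+p_1^2<1$ and $\Lambda(d_1,p_1)>\kappa'$. Put $p_0=p_1T$, and apply Theorem 3.1 with $d=\lfloor d_1T\rfloor$.

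It remains to treat $r<1$ and $\kappa<\sigma^*$, in which case $\sigma^*=\max V$. Take $p_0=(1-\delta)T$ with $\delta$ small. The claim follows from Lemma B.1, since $(m^2+p_0^2)^{r/2}\le|m|^r+p_0^r$. □

**Proof of Proposition 5.1.** The case $\epsilon\le\beta$ follows from $\beta\le\kappa\le\sigma^*$. Otherwise, by scaling, let $\beta=1<\epsilon$, and write $J=J(E,1)$.

For $E\le2\epsilon$, use $\sin^2\psi\le\psi^2$ in each of the two wells. This gives $J\ge E/(2\sqrt\epsilon)$, so $E/(1+J^2)\le E/(2J)\le\sqrt\epsilon$.

For $E\ge2\epsilon$ we have $J^2\ge E-\epsilon$, so $E/(1+J^2)\le2\epsilon/(1+\epsilon)\le\sqrt\epsilon$.

Finally, $J(2\sqrt\epsilon,1)\to1$ as $\epsilon\to\infty$, which gives the limit. □

## Appendix C: Proofs to Section 6

In each of the norms $\|u\|$ and $\|e^{|D|}u\|$, the semigroup $e^{x(\beta\partial^2-\mu_1\partial)}$ is contractive. In each of them, multiplication by $p^2V+ipb$ has norm at most $C(1+|p|^2)$. Hence $K_p$ is an entire function of $p$, with norm at most $e^{C(1+|p|^2)}$ in both spaces. For large $n$, $0\le p\le M$ and $0\le j\le4$, it follows that
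$$\|\partial_\psi^j(I-P_{M'})K_pP_M\|\le n^{-1}. \tag{C1}$$
Also $e^{-sM^r}\le n^{-2}$. Define
$$\Gamma_n=\inf_{p\ge0,\ \|u\|=1}\big(\|W_pu\|^2+n\|K_pu\|^2\big).$$
Taking $p=0$ and $u=e_0$ shows that $\Gamma_n\le n+1$.

**Lemma C.1.** *Uniformly over densities with $\int\|W_p\hat f(p)\|_{\rm HS}^2\,p\,dp\le Q^2$, and in particular over $\Theta_{r,s}(Q)$,*
$$\mathbb E\|f^n-f\|^2\le L^C/\Gamma_n .$$

*Proof.* Fix $p\le M$ and let $B=P_M\hat f(p)$. Since $\hat f^n(p)$ minimizes the quadratic (4.1), Pythagoras' theorem gives
$$\Gamma_n\|\hat f^n-B\|_{\rm HS}^2\le n\|K_pB-P_{M'}\hat h^n\|_{\rm HS}^2+\|W_pB\|_{\rm HS}^2 .$$
Now
$$K_pB-P_{M'}\hat h^n=(I-P_{M'})K_pP_M\hat f-P_{M'}K_p(I-P_M)\hat f-P_{M'}(\hat h^n-\hat h).$$
The first two terms each have norm at most $n^{-1}\|W_p\hat f\|_{\rm HS}$. The third has mean square at most $(2M'+1)/n$, because $U$ is unitary.

Integrate over $p\le M$. The rows and frequencies that were discarded contribute at most $Q^2n^{-4}$. The risk is therefore at most $CM^5/\Gamma_n+Q^2n^{-4}$. □

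For the lower bound, vectors given separately at each frequency must be assembled into a density.

**Lemma C.2.** *Let $2\le p_0\le L$ and $1\le\Gamma\le n^2$. Suppose that for each $p\in\mathcal I=[p_0-1,p_0]$ some unit vector satisfies*
$$\|W_{p_0}u\|^2+n\|K_pu\|^2\le\Gamma .$$
*Then $R_n\ge L^{-C}/\Gamma$ for large $n$. If $r=2$, the same bound holds for the minimax risk over the mixtures $g_s*\nu$.*

*Proof. Step 1: an analytic choice of vectors.* On the range of $P_M$, consider the entire matrix function
$$G(p)=P_M\big(W_{p_0}^2+nK_{\bar p}^*K_p\big)P_M .$$
For real $p$ it is Hermitian and $G(p)\ge I$. The vectors in the hypothesis satisfy $\|(I-P_M)u\|\le1/n$. So the least eigenvalue of $G(p)$ is at most $C\Gamma$ on $\mathcal I$.

Let $p_1$ maximize $\det G$ on $\mathcal I$. Let $\lambda$ be the least eigenvalue of $G(p_1)$, with unit eigenvector $v$. Put
$$u(p)=\frac{\lambda}{\det G(p_1)}\operatorname{adj}G(p)\,v .$$
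Then $u(p_1)=v$, and $\|G(p)u(p)\|\le\lambda$ on $\mathcal I$. Since $\lambda\le\det G(p_1)$, we also have $\|u(p)\|\le e^{L^C}$ on the disc $|p-p_0|\le2$. Divide $u$ by $\max_{\mathcal I}\|u\|\ge1$. We obtain
$$\max_{\mathcal I}\|u\|=1,\qquad\|W_pu(p)\|^2+n\|K_pu(p)\|^2\le C\Gamma\quad(p\in\mathcal I). \tag{C2}$$

Let $\Phi$ be a holomorphic vector function bounded by $e^{L^C}$ on this disc. A Taylor polynomial of degree $L^{C'}$ approximates $\Phi$ and its first four derivatives within $1/n$ on $\mathcal I$. Markov's inequality for polynomials then gives
$$\max_{\mathcal I}\|\Phi^{(j)}\|\le L^{C''}\big(\max_{\mathcal I}\|\Phi\|+1/n\big),\qquad j\le4 .$$
Apply this to the angular derivatives of $u(p)$ and $K_pu(p)$, using (C1) and (C2). For $j,l\le4$ and $p\in\mathcal I$, we get
$$\|\partial_p^j\partial_\psi^lu(p)\|\le L^C,\qquad\|\partial_p^j\partial_\psi^l(K_pu(p))\|\le L^C\sqrt{\Gamma/n}. \tag{C3}$$

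*Step 2: the perturbation.* By (C2) and (C3), $\|u(p)\|\ge1/2$ on a subinterval of $\mathcal I$ of length $L^{-C}$. Let $\chi$ be a standard smooth bump of height one, supported on that subinterval.

Let $\Delta(\mathbf a)$ be the function whose Euclidean Fourier transform is $\chi(p)u(p)(\psi)$, regarded as a function on $\mathbb{SE}(2)$. By Section 2.2, $k*\Delta$ also depends on $\mathbf a$ alone, and its transform is $\chi K_pu$. Put $\varpi(\mathbf a)=(1+|\mathbf a|^2)^{-2}$. Multiplication by $1+|\mathbf a|^2$ corresponds to $1-\nabla^2$ in frequency, so (C3) yields
$$\|\Delta\|\ge L^{-C},\qquad|\Delta|\le L^C\varpi,\qquad\int\frac{|k*\Delta|^2}{\varpi}\,dg\le\frac{L^C\Gamma}n .$$
Moreover $\int\Delta=0$. By (C2), the norm of $\Delta$ in the definition of $\Theta_{r,s}$ is at most $L^C\sqrt\Gamma$.

Complex conjugation preserves that norm and commutes with convolution by $k$. We may therefore replace $\Delta$ by its real or imaginary part, whichever is larger, and keep all these properties.

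*Step 3: two hypotheses.* Convolve $\varpi$ with the square of a non-zero real, radial, band-limited Schwartz function, and normalize the result. After a sufficiently large fixed dilation we obtain a density $f_0(\mathbf a)\ge c\varpi$ in $\Theta_{r,s}(Q/2)$. Since $k$ gives positive mass to a compact set, also $k*f_0\ge c\varpi$.

Put $f_1=f_0+\varepsilon\Delta$, where $\varepsilon=L^{-C_2}\Gamma^{-1/2}$ and $C_2$ is large. Then $f_1$ is a density in $\Theta_{r,s}(Q)$, and
$$\int\frac{(k*f_1-k*f_0)^2}{k*f_0}\,dg\le\frac1n .$$
The $\chi^2$ divergence between the laws of the two samples is thus at most $e-1$. Le Cam's two-point bound (ref. [19], Chapter 2) gives
$$R_n\ge c\|f_1-f_0\|^2\ge L^{-C}/\Gamma .$$

Now let $r=2$, so that $W_p=\hat g_s(p)^{-1}$ is entire in $p$ on the range of $P_M$. Define $\Delta^\sharp$ as $\Delta$ was defined, with $W_pu(p)$ in place of $u(p)$. Then $g_s*\Delta^\sharp=\Delta$ and $\int\Delta^\sharp=0$. The argument of Steps 1 and 2, applied to $W_pu(p)$, gives $|\Delta^\sharp|\le L^C\sqrt\Gamma\,\varpi$. Hence $f_0$ and $f_0+\varepsilon\Delta^\sharp$ are both mixing densities. Their mixtures differ by $\varepsilon\Delta$, and $k*g_s*f_0\ge c\varpi$. The same two-point bound applies. □

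**Proof of Theorem 6.1.** For $a>0$, let $T_n(a)$ be the positive solution of
$$2sT^r+2taT^2=\ln n .$$
At this value, $e^{2sT^r}=ne^{-2taT^2}$. Fix $0<\kappa'<\kappa_r<\kappa''$.

Theorem 3.2(i), with $T=T_n(\kappa'')$, shows that $\Gamma_n\ge\exp\{2sT_n(\kappa'')^r\}$. Theorem 3.2(ii), with $T=T_n(\kappa')$, verifies the hypothesis of Lemma C.2 for $\Gamma=2\exp\{2sT_n(\kappa')^r\}$. Thus Lemmas C.1 and C.2 give
$$L^{-C}e^{-2sT_n(\kappa')^r}\le R_n\le\sup_{f\in\Theta_{r,s}(Q)}\mathbb E\|f^n-f\|^2\le L^Ce^{-2sT_n(\kappa'')^r}.$$

It remains to solve for $T_n(a)$.

- If $r<2$, then $T_n(a)\sim(L/2ta)^{1/2}$.
- If $r=2$, then $e^{-2sT_n(a)^2}=n^{-s/(s+ta)}$.
- If $r>2$, then $T_n(a)\sim(L/2s)^{1/r}$ and $e^{-2sT_n(a)^r}=n^{-1}e^{2taT_n(a)^2}$.

Letting $\kappa'$ and $\kappa''$ tend to $\kappa_r$ proves the theorem. □

**Proof of Corollary 6.2.** The lower bound follows as above from the last assertion of Lemma C.2.

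For the upper bound, use the weight with $r=2$ and parameter $s'<s$. Since $\|\hat\nu(p)\|_{\rm op}\le1$, every mixture $f=g_s*\nu$ satisfies
$$\int_0^\infty\|W_p\hat f(p)\|_{\rm HS}^2\,p\,dp\le\int_0^\infty\sum_me^{-2(s-s')(m^2+p^2)}\,p\,dp<\infty .$$
Lemma C.1 and Theorem 3.2(i) then bound the risk by $n^{-s'/(s'+t\kappa)+o(1)}$, uniformly in $\nu$. Let $s'$ increase to $s$. □
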